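\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,wasysym}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Atm}{\mathit{Atm}}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\Col}{\mathit{Col}}
\newcommand{\good}{\mathsf{good}}
\newcommand{\bad}{\mathsf{bad}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\St}{\mathbf{S}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\RM}{\mathsf{RM}}
\newcommand{\LCA}{\mathsf{LCA}}
\newcommand{\att}{\mbox{\smiley}}
\newcommand{\rep}{\mbox{\frownie}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\pick}[1]{#1\,{:=}\,{?}}

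\title{Belief Bases without Language Layers:\\ Which Cognitive Attitudes Can Be Believed and Desired}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief base semantics computes what agents implicitly believe, and what attracts or repels them, from the formulas they explicitly hold. These formulas may not mention the computed attitudes, and lifting this restriction makes the truth conditions circular. We determine when the circularity is harmless. We assume infinitely many atoms and take as states all profiles of finite bases over the full language. An attitude may be any condition on propositional bases that is invariant under renaming of atoms. We prove that the truth conditions have exactly one solution if every attitude is \emph{narrow}, and no solution otherwise. Narrow means that the actual facts matter only through the constituents of the arguments and the atoms for reward and punishment. Implicit belief, attraction, repulsion, only believing and base revision are narrow, and so are conversations in which any formula may be said. Having only true beliefs is not. For the five modalities of de Lima et al., the solution validates exactly their axiom system, with its restriction on explicit beliefs lifted. Model checking requires no bound on the vocabulary. It is PSPACE-complete for static formulas, and EXPSPACE-complete for conversations of unbounded length that add arbitrary formulas. With two agents, it becomes undecidable when arbitrary formulas can also be forgotten or used for revision.
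\end{abstract}

\section{Introduction}

Much of what agents believe and want concerns the attitudes of agents. A teacher believes that her pupil does not yet accept a theorem. A smoker wishes that he were not attracted to cigarettes \citep{Frankfurt}. A negotiator fears that the other party could say something that would change her mind. Kripke models can represent nested attitudes, but they take the accessibility relations as given and are often too large to construct. Belief base semantics describes each agent by a set of formulas and computes the relations from these sets \citep{Konolige,Lorini20}. \citet{dLPS} extended this approach from belief to attraction and repulsion, and obtained an axiomatization and a PSPACE model checking procedure over finite vocabularies.

Their language has two layers, as do those of \citet{Lorini19,Lorini20} and \citet{dLS}. The lower layer speaks of facts and explicit beliefs, and only its formulas may occur in a base. Implicit belief, attraction, motivation and belief change belong to the upper layer. They are available to the modeller but not to the agents. The running example of \citet{dLPS} shows the cost. It features a mother whose goal is to motivate her son to tidy his room. That goal is a formula of the upper layer, so it cannot be one of her desires.

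The layers are what makes the definition of truth inductive. Whether an agent implicitly believes $\varphi$ depends on which states satisfy her base. If the base may contain any formula, including the one being evaluated, the truth conditions become a system of equations. With the two natural choices of state space, a fixed finite vocabulary or all possible bases, these equations can be unsolvable (Proposition~\ref{prop:fail}).

In this paper, we show that the layers can nevertheless be removed if the states are \emph{all profiles of finite bases}, over infinitely many atoms. We allow as an attitude any condition on propositional bases that is invariant under renaming of atoms, and we obtain the following results.
\begin{itemize}
\item The truth conditions have exactly one solution if all attitudes are narrow, and none otherwise (Theorem~\ref{th:main}). Roughly, an attitude is narrow if it does not ask whether the contents of the bases are actually true.
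\item For the five modalities of \citet{dLPS}, the validities of this single model are exactly the theorems of their system, with arbitrary formulas admitted as explicit beliefs (Theorem~\ref{th:ax}).
\item Programs built from expansion, forgetting, revision and iteration define narrow attitudes. This remains so when they choose what to say among all formulas, including formulas about such programs (Theorem~\ref{th:dyn}).
\item Model checking is PSPACE-complete for static formulas, and EXPSPACE-complete for conversations that add arbitrary formulas. For two or more agents it is undecidable if arbitrary formulas can also be forgotten or used for revision (Theorem~\ref{th:mc}).
\end{itemize}
Attitudes can be nested freely, but each of them looks only one step ahead. Common belief is therefore outside our scope. As in \citet{dLPS}, agents are not assumed to be introspective.

\paragraph{Related work}
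The study of only knowing \citep{Levesque,HL,BL,CPB} has produced models in which formulas about other agents' knowledge can be all that an agent knows. The construction of \citet{CPB} also covers common knowledge. These works each treat a fixed language, and they represent a belief state extensionally, by worlds. Here a belief state is a finite set of formulas, so operations that depend on its syntax are available. We also prove uniqueness, and we classify a whole family of languages.

The negative half of Theorem~\ref{th:main} is a diagonal argument in the tradition of \citet{Prior}, \citet{Kaplan} and \citet{BK}. It shows that their obstruction arises for every attitude that is not narrow, and the positive half shows that there is no other obstruction in our setting. The positive half uses three known ideas: fresh atoms as names for sets of alternatives \citep{Lorini20}, the construction of modal types level by level \citep{Fine,Ghilardi}, and the back-and-forth method for atomless Boolean algebras. Its closest relatives outside epistemic logic are the term models of \citet{Forster} for weak set theories with a universal set.

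Quantification over what can be said was introduced in arbitrary public announcement logic \citep{APAL}. There the announcements are kept free of quantifiers to avoid circularity, and satisfiability is undecidable \citep{FvD}. \citet{FAPAL} lift the restriction by means of ordinal indices. Our speech acts are private operations on bases, and they need neither device.

The proofs are collected in the appendix.

\section{Belief base semantics}

We first define states and accessibility relations, following \citet{dLPS} but without layers. We then say what an attitude is in general.

\subsection{States}

Let $\Agt=\{1,\dots,n\}$, and let $\Atm$ be a countably infinite set of atoms. It contains the set $G=\{\good_i,\bad_i : i\in\Agt\}$ of atoms for reward and punishment. Given a countable set $\Op$ of operators, each with an arity, the language $\Lg(\Op)$ is
\[
\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \T\varphi \mid O(\varphi_1,\dots,\varphi_k),
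\]
where $p\in\Atm$ and $O\in\Op$ has arity $k\ge 0$. The formula $\T\varphi$ is equivalent to $\varphi$ and serves to package $\varphi$ as one unit. We write $\alpha\to\beta$ for $\neg(\alpha\wedge\neg\beta)$ and $\top$ for $\neg(\neg\good_1\wedge\good_1)$. The other connectives are defined as usual.

Atoms and formulas of the forms $\T\varphi$ and $O(\vec\varphi)$ are called \emph{primes}. Every formula is, in a unique way, a propositional formula whose letters are primes. We call these letters the primes \emph{of} the formula. A valuation is identified with the set of letters it makes true. For a set $K$ of valuations, we put $K|X=\{w\cap X : w\in K\}$.

\begin{definition}[State]
A state is a tuple $S=((B_i)_{i\in\Agt},V)$, where each $B_i$ is a finite subset of $\Lg(\Op)$ and $V\subseteq\Atm$. The set of all states is denoted by $\St$.
\end{definition}

\begin{definition}[Interpretation]
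An interpretation is a relation ${\models}\subseteq\St\times\Lg(\Op)$ that treats $\neg$ and $\wedge$ classically, such that $S\models p$ iff $p\in V$, and $S\models\T\varphi$ iff $S\models\varphi$. We write $\omega_S$ for the set of primes true at $S$, and we put $\Omega=\{\omega_S : S\in\St\}$.
\end{definition}

\subsection{Accessibility relations}

\begin{definition}[Alternatives]\label{def:alt}
Fix an interpretation. The \emph{colour} of a state $S'$, seen from bases $(B_i)_i$, is the set of symbols that contains
\begin{align*}
\E_i &\quad\text{iff}\quad S'\models\beta \text{ for all } \beta\in B_i,\\
\A_i &\quad\text{iff}\quad S'\models\alpha \text{ for some } \alpha \text{ with } (\alpha\to\good_i)\in B_i,\\
\R_i &\quad\text{iff}\quad S'\models\alpha \text{ for some } \alpha \text{ with } (\alpha\to\bad_i)\in B_i.
\end{align*}
The set of all sets of these $3n$ symbols is denoted by $\Col$.
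\end{definition}

The three symbols say that $S'$ is possible, attractive and repulsive for agent $i$. A Boolean combination $\rho$ of symbols is identified with the set of colours that satisfy it. The basic operators are meant to obey the clauses
\begin{equation}\label{eq:static}
\begin{aligned}
S\models\triangle_i\varphi &\quad\text{iff}\quad \varphi\in B_i,\\
S\models\Box_\rho\varphi &\quad\text{iff}\quad S'\models\varphi \text{ for all } S'\in\St \text{ whose colour, seen from $S$, is in } \rho .
\end{aligned}
\end{equation}
Implicit belief, complete attraction and repulsion, and realistic attraction and repulsion are then
\begin{gather*}
\Box_i\varphi=\Box_{\E_i}\varphi,\qquad \att_i\varphi=\Box_{\neg\A_i}\neg\varphi,\qquad \rep_i\varphi=\Box_{\neg\R_i}\neg\varphi,\\
[\att]_i\varphi=\Box_{\E_i\wedge\neg\A_i}\neg\varphi,\qquad [\rep]_i\varphi=\Box_{\E_i\wedge\neg\R_i}\neg\varphi.
\end{gather*}
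Other choices of $\rho$ give distributed belief, only believing ($\Box_i\varphi\wedge\Box_{\neg\E_i}\neg\varphi$), and the strong motivation proposed by \citet{dLPS}. We write $\U$ for $\Box_\rho$ with $\rho=\Col$, and $\Diamond_\rho$ for $\neg\Box_\rho\neg$.

\subsection{Attitudes and solutions}

The clauses (\ref{eq:static}) treat the bases and the argument as propositional formulas. Beyond that, they only need to know which valuations of the primes are realized by states. We turn this into a definition.

\begin{definition}[Attitude]
A \emph{diagram} of arity $k$ is a tuple $(X,K,(B_i)_i,\vec\psi,w)$ such that:
\begin{itemize}
\item each $B_i$ is a finite set of propositional formulas, and $\vec\psi$ is a list of $k$ propositional formulas;
\item $X$ consists of $G$ and the letters occurring in these formulas;
\item $K\subseteq 2^X$ satisfies $K|G=2^G$, and $w\in K$.
\end{itemize}
An \emph{attitude} of arity $k$ is a class of such diagrams that is closed under bijective renamings of letters fixing $G$ pointwise.
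\end{definition}

Here $K$ is the set of conceivable valuations and $w$ is the actual one. No definability or computability is required of an attitude. From now on, each operator in $\Op$ comes with an attitude of the same arity, denoted by the same symbol.

\begin{definition}[Solution]
Given an interpretation, a state $S$ and formulas $\vec\psi$, let $X$ consist of $G$ and the primes of $\vec\psi$ and of the bases of $S$. Put
\[
D(S,\vec\psi)=(X,\ \Omega|X,\ (B_i)_i,\ \vec\psi,\ \omega_S\cap X).
\]
The interpretation is a \emph{solution} if, for all $S$, $O$ and $\vec\psi$,
\[
S\models O(\vec\psi)\quad\text{iff}\quad D(S,\vec\psi)\in O .
\]
\end{definition}

The attitude $\triangle_i$ consists of the diagrams with $\psi\in B_i$. The attitude $\Box_\rho$ consists of those in which $\psi$ is true under every member of $K$ whose colour, computed as in Definition~\ref{def:alt}, is in $\rho$. For these attitudes, being a solution means exactly obeying (\ref{eq:static}).

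\section{Well-definedness}

The definition of a solution is circular twice over. Both $\Omega|X$ and $\omega_S\cap X$ depend on the truth values of primes in the bases, and these may be far more complex than $O(\vec\psi)$. It turns out that only the second dependence is dangerous. We borrow the word ``narrow'' from \citet{Putnam}.

\begin{definition}[Narrow attitude]
An attitude is \emph{narrow} if membership in it never changes when $w$ is replaced by a member of $K$ that agrees with $w$ on $G$ and on the letters of $\vec\psi$.
\end{definition}

Every attitude that ignores $w$ is narrow. This includes $\triangle_i$ and $\Box_\rho$. It also includes graded belief obtained by counting violated formulas, inference from maximal consistent subsets, and derivability within a bounded number of propositional steps. True belief, $\psi\wedge\Box_i\psi$, is narrow as well. The following attitudes are not:
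\begin{itemize}
\item all explicit beliefs of $i$ are true;
\item some desire of $i$ is fulfilled;
\item $\psi$ follows from the true members of $B_i$.
\end{itemize}

\begin{theorem}\label{th:main}
Let $\Op$ be a countable set of attitudes.
\begin{enumerate}
\item If every attitude in $\Op$ is narrow, then $\Lg(\Op)$ has exactly one solution. Adding further narrow attitudes does not change the truth value of any formula of $\Lg(\Op)$ at any of its states.
\item If some attitude in $\Op$ is not narrow, then $\Lg(\Op)$ has no solution.
\end{enumerate}
\end{theorem}

The reason for the first part is as follows. Seen from a formula $O(\vec\psi)$, a complex prime in a base is just a letter that stands in certain logical relations to the primes of $\vec\psi$. Any such relations can be reproduced with fresh atoms. So although truth at a given state cannot be defined by induction on formulas, \emph{satisfiability} can. For narrow attitudes, satisfiability then determines truth at every state.

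In the solution, every formula $\varphi$ can be all that an agent believes: take $B_i=\{\varphi\}$. The next proposition shows that the choice of states and alternatives matters, even for implicit belief.

\begin{proposition}\label{prop:fail}
In the language with $\triangle_1$ and $\Box_1$, no interpretation obeys (\ref{eq:static}) after any one of the following changes:
\begin{enumerate}
\item[(a)] the states are limited to those with $B_1\subseteq\{\Box_1\bot\}$;
\item[(b)] all infinite bases are admitted;
\item[(c)] a state possible for agent $1$ is also required to have the same base $B_1$.
\end{enumerate}
\end{proposition}

Item (a) is a finite vocabulary model and item (b) is the model of maximal ignorance, both in the sense of \citet{dLPS} but without layers. Item (c) is their way of adding introspection, and its failure is familiar from autoepistemic logic \citep{Moore}. In our model the base $\{\Box_1\bot\}$ is harmless. Its alternatives are the states at which agent $1$ has an unsatisfiable base.

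\begin{example}
We add the mother $m$ as an agent to the example of \citet{dLPS}, in which Bob ($b$) is to tidy his room ($\mathit{td}$) and may be offered crepes ($\mathit{cr}$). Let $\RM_i\varphi=[\att]_i\varphi\wedge\neg[\rep]_i\varphi$ be realistic motivation, and let $S$ be a state with
\[
B_m=\{\att_b\,\mathit{cr},\ \ \neg[\rep]_b\,\mathit{td},\ \ \RM_b\,\mathit{td}\to\good_m\}.
\]
She believes that Bob is attracted to crepes and not realistically repelled by tidying up, and she desires that he be motivated to tidy up. Then
\[
S\models\RM_m\,\Box_b(\mathit{td}\to\mathit{cr}).
\]
That is, she is motivated to have him believe that tidying up leads to crepes. Indeed, each state possible for her that satisfies $\Box_b(\mathit{td}\to\mathit{cr})$ satisfies $\RM_b\,\mathit{td}$, and so attracts her. One such state has $B_b=\{\mathit{cr}\to\good_b,\ \mathit{td}\to\mathit{cr}\}$ and $V=\{\good_m\}$, and it does not repel her.

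In the two-layer model of maximal ignorance, no consistent finite base even yields her second belief. Any state possible for her stays possible when Bob's base receives a contradiction that her base does not mention. At the resulting state, $[\rep]_b\,\mathit{td}$ holds vacuously.
\end{example}

\section{Axiomatics}

Let $\Lg_{\mathsf{CA}}$ be the set of formulas built from atoms with the Boolean connectives, $\triangle_i$ and the five modalities, nested in any way.

\begin{definition}[\citealp{dLPS}]
The system $\LCA$ extends classical propositional logic with the following schemes and rules, where $\odot$ is any of $\att_i$, $\rep_i$, $[\att]_i$ and $[\rep]_i$:
\[
\begin{array}{ll@{\qquad}ll}
\mathrm{A1}& (\Box_i\varphi\wedge\Box_i(\varphi\to\psi))\to\Box_i\psi &
\mathrm{A2}& (\odot\varphi\wedge\odot(\neg\varphi\wedge\psi))\to\odot\psi\\
\mathrm{A3}& \triangle_i\alpha\to\Box_i\alpha\\
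\mathrm{A4}& \triangle_i(\alpha\to\good_i)\to\att_i\alpha &
\mathrm{A5}& \triangle_i(\alpha\to\bad_i)\to\rep_i\alpha\\
\mathrm{A6}& \att_i\varphi\to[\att]_i\varphi &
\mathrm{A7}& \rep_i\varphi\to[\rep]_i\varphi\\
\mathrm{A8}& \Box_i\varphi\to[\att]_i\neg\varphi &
\mathrm{A9}& \Box_i\varphi\to[\rep]_i\neg\varphi\\
\mathrm{A10}& [\att]_i\varphi\to\Box_i(\varphi\to\good_i) &
\mathrm{A11}& [\rep]_i\varphi\to\Box_i(\varphi\to\bad_i)
\end{array}
\]
\[
\mathrm{R1}\ \ \frac{\varphi}{\Box_i\varphi}\qquad
\mathrm{R2}\ \ \frac{\varphi}{\odot\neg\varphi}\qquad
\mathrm{R3}\ \ \frac{\varphi\leftrightarrow\psi}{\odot\varphi\leftrightarrow\odot\psi}
\]
\end{definition}

In the original system, $\alpha$ belongs to the lower layer. We let $\alpha$, $\varphi$ and $\psi$ all range over $\Lg_{\mathsf{CA}}$.

\begin{theorem}\label{th:ax}
A formula of $\Lg_{\mathsf{CA}}$ is true at all states of the solution iff it is provable in $\LCA$. A formula of the two-layer language is true at all states of the solution iff it is provable in the original system.
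\end{theorem}

\citet{dLPS} prove the original system sound and complete for the class of all their models, with arbitrary contexts. On their language, our one model therefore has the same validities as that whole class.

\section{Dynamic extension}

We now let agents believe and desire things about conversations. A conversation is described by a \emph{script} $\sigma$. It has placeholders $y_1,\dots,y_k$ for its arguments, and registers $x$ that hold formulas. Terms $\tau$, scripts $\sigma$ and programs $\pi$ are given by
\begin{align*}
\tau &::= g \mid y \mid x \mid \neg\tau \mid \tau\wedge\tau \qquad (g\in G),\\
\sigma &::= y \mid \neg\sigma \mid \sigma\wedge\sigma \mid \triangle_i\tau \mid \Box_\rho\tau \mid [\pi]\sigma,\\
\pi &::= +_i\tau \mid -_i\tau \mid *_i\tau \mid \pick{x} \mid \pi;\pi \mid \pi\cup\pi \mid \pi^* \mid {?}\sigma .
\end{align*}
Let $\Lg_{\mathsf{dyn}}$ be the language whose operators are the scripts.

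\begin{definition}[Truth conditions for scripts]\label{def:script}
Fix an interpretation of $\Lg_{\mathsf{dyn}}$, a state $S$ and arguments $\vec\psi$. A \emph{configuration} consists of a finite base for each agent and a formula of $\Lg_{\mathsf{dyn}}$ in each register. A term denotes the formula obtained by substituting the arguments and the register contents.
\begin{itemize}
\item The script $y_h$ holds iff $S\models\psi_h$. The scripts $\triangle_i\tau$ and $\Box_\rho\tau$ are evaluated by (\ref{eq:static}) with the current bases.
\item The programs $+_i\tau$ and $-_i\tau$ add $\tau$ to $B_i$ and remove it from $B_i$.
\item The program $*_i\tau$ replaces $B_i$ by the intersection of the maximal satisfiable subsets of $B_i\cup\{\tau\}$ that contain $\tau$, or by $\{\tau\}$ if there are none \citep[cf.][]{LS}.
\item The program $\pick{x}$ puts an arbitrary formula of $\Lg_{\mathsf{dyn}}$ into $x$.
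\item The other constructs are read as in propositional dynamic logic.
\end{itemize}
The interpretation \emph{obeys the scripts} if $S\models\sigma(\vec\psi)$ exactly when $\sigma$ holds at the configuration with the bases of $S$ and with $\top$ in every register.
\end{definition}

The scripts $\triangle_i y$ and $\Box_\rho y$ give back the static operators. A dynamic formula $[\pi]\varphi$ of \citet{dLPS} is a script applied to its atoms and to the arguments of its outermost static operators and updates. We write arguments in place, and use $\langle\pi\rangle$ for $\neg[\pi]\neg$.

\begin{theorem}\label{th:dyn}
Each script defines a narrow attitude. Exactly one interpretation of $\Lg_{\mathsf{dyn}}$ obeys the scripts, namely the solution for these attitudes.
\end{theorem}

\begin{example}
The formula
\[
\mathit{pers}=\big\langle(\pick{x};\ {?}\Box_m x;\ +_b x)^*\big\rangle\,\RM_b\,\mathit{td}
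\]
says that the mother can motivate Bob by telling him finitely many things that she believes. Bob may dread this, by having $\mathit{pers}\to\bad_b$ in his base. The mother may believe it, and then $\mathit{pers}$ is itself among the things she may tell him. By Theorem~\ref{th:dyn}, $\mathit{pers}$ still has a determinate truth value at every state.
\end{example}

\section{Model checking}

The input of the model checking problem is a state $S$ with finite $V$, together with a formula $\varphi$. The question is whether $S\models\varphi$ in the solution. No vocabulary or context is given. The problem for a fragment is the restriction to inputs in which $\varphi$ and all members of the bases belong to that fragment.

A formula is \emph{static} if it is built from atoms with the Boolean connectives, $\triangle_i$ and $\Box_\rho$. A script is \emph{additive} if it has no revision and uses registers only in $\pick{x}$, in $+_i x$ and in the arguments of $\Box_\rho$. Additive scripts can add arbitrary formulas any number of times, and can forget formulas that they name. They cover $\mathit{pers}$ and the dynamic language of \citet{dLPS}.

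\begin{theorem}\label{th:mc}
\begin{enumerate}
\item Model checking is PSPACE-complete for static formulas.
\item Model checking is EXPSPACE-complete for formulas all of whose scripts are additive.
\item For $n\ge2$, model checking is undecidable if additive scripts are extended with the programs $-_i x$. It is also undecidable if they are instead extended with the programs $*_i\tau$.
\end{enumerate}
\end{theorem}

Validity is a special case of model checking, since $\varphi$ is valid iff $\Box_1\varphi$ holds at a state with empty bases. The first item shows that removing both the layers and the vocabulary leaves the static problem in the same complexity class as in \citet{dLPS}. The other two items locate a boundary for persuasion. Formulas that can only accumulate have a combined effect with a finite description. Once they can be taken back one by one, a base can serve as a counter.

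\section{Conclusion}

We have shown that belief base semantics does not need two language layers. Over all finite bases, narrow attitudes can be nested inside beliefs and desires without restriction, and their circular truth conditions determine a single model. For attitudes in our sense, narrowness is also necessary. The model keeps the axioms and the static complexity of the layered framework, and it supports decidable reasoning about additive conversations of unbounded length and content.

Several questions remain open. Our registers range over all formulas, but they cannot occur under two modalities. So we can say that the mother believes that something she could say would work, but not that there is something which she believes would work. We do not know whether the latter kind of quantification has a solution when it may occur in bases. We also do not know whether model checking is decidable for nested revisions by named formulas, without registers. Finally, Proposition~\ref{prop:fail} shows that an introspective version must constrain what an agent's base says about her own attitudes.

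\appendix

\section{Appendix: Proofs}

A set $\Sigma$ of primes is \emph{closed} if it is finite, contains $G$, and contains the primes of the arguments of each of its members. A \emph{chain} is a sequence $G=\Sigma_0\subset\Sigma_1\subset\cdots$ of closed sets, each obtained from the previous one by adding one prime. Every closed set occurs in a chain that exhausts the primes: first list its own members by increasing length, and then list the other primes, each after the primes of its arguments.

\subsection{Rich sets of valuations}

Let $\Pi\supseteq G$ be a countably infinite set of letters, and let $\Omega\subseteq2^\Pi$. We call $(\Pi,\Omega)$ \emph{rich} if $\Omega|G=2^G$ and the following holds. Suppose that $G\subseteq X\subseteq\Pi$ is finite, that $Z$ is a finite set of letters disjoint from $X$, and that $K\subseteq2^{X\cup Z}$ satisfies $K|X=\Omega|X$. Then the letters of $Z$ can be renamed injectively into $\Pi\setminus X$ so that $K$ becomes $\Omega|(X\cup Z)$.

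\begin{lemma}\label{lem:rich}
Let $\Pi$ be the set of primes, and let $\Omega\subseteq2^\Pi$ satisfy $\Omega|G=2^G$. Then $(\Pi,\Omega)$ is rich provided that:
\begin{enumerate}
\item[(G1)] each member of $\Omega$ gives $\T\varphi$ and $\varphi$ the same value, for every $\varphi$;
\item[(G2)] if $\Sigma$ is closed, $q\notin\Sigma$ is an atom and $t\in\Omega|\Sigma$, then both $t$ and $t\cup\{q\}$ are in $\Omega|(\Sigma\cup\{q\})$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction on $|Z|$, we may assume that $Z=\{u\}$. Choose a closed $\Sigma\supseteq X$ and an atom $q\notin\Sigma$. For $t\in\Omega|X$, let $\delta_t$ be the conjunction of literals over $X$ that describes $t$. At least one of $t$ and $t\cup\{u\}$ is in $K$. Let $\epsilon_t$ be $\bot$ if only the first is, $\top$ if only the second is, and $q$ if both are. Put $\varphi=\bigvee_t(\delta_t\wedge\epsilon_t)$. Rename $u$ to $\T\cdots\T\varphi$, with at least one $\T$ and with enough of them for this prime to lie outside $X$. By (G1) and (G2), its values on the members of $\Omega$ that extend $t$ are exactly those that $K$ allows.
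\end{proof}

\begin{lemma}\label{lem:twin}
Consider an interpretation in which two states agree on $O(\vec\psi)$ whenever they have the same bases and agree on $G$ and on the primes of $\vec\psi$. Then its set $\Omega$ is rich.
\end{lemma}

\begin{proof}
Condition (G1) and the equation $\Omega|G=2^G$ hold in every interpretation. Let $\Sigma$ be closed, and let two states differ only in the value of an atom $q\notin\Sigma$. By induction on the length of primes, they agree on $\Sigma$. This gives (G2).
\end{proof}

The hypothesis of Lemma~\ref{lem:twin} holds in every solution for narrow attitudes.

\subsection{Proof of Theorem \ref{th:main}, first part}

\paragraph{Situations.}
Let $\Sigma$ be closed and $T\subseteq2^\Sigma$. A \emph{situation over $T$} is a tuple $s=(X,K,(B_i)_i,V)$ such that:
\begin{itemize}
\item $X\supseteq\Sigma$ is a finite set of letters, which need not all be primes;
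\item $K\subseteq2^X$ and $K|\Sigma=T$;
\item each $B_i$ is a finite set of propositional formulas over $X$, and $V\subseteq\Atm$.
\end{itemize}
Let $\Sigma'$ be $\Sigma$, or a closed set obtained from $\Sigma$ by adding one prime. We define $\val_{\Sigma'}(s)\subseteq\Sigma'$ by treating the atoms first and then the other primes by increasing length.
\begin{itemize}
\item An atom is included iff it is in $V$.
\item A prime $\T\varphi$ is included iff $\varphi$ is true under the values already assigned.
\item For a prime $O(\vec\psi)$, let $Y$ consist of $G$ and the letters of the bases and of $\vec\psi$. The prime is included iff $(Y,K|Y,(B_i)_i,\vec\psi,w)\in O$ for some $w\in K|Y$ that agrees with the values already assigned on $G$ and on the primes of $\vec\psi$.
\end{itemize}
By narrowness, all $w$ with this agreement give the same answer. Three facts follow from the definition.
\begin{enumerate}
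\item[(V1)] Renaming the letters of $X\setminus\Sigma$ does not change the value.
\item[(V2)] The value depends on $X$ and $K$ only through the projection of $K$ to $\Sigma$ together with the letters of the bases.
\item[(V3)] The value on a closed subset of $\Sigma'$ depends on $V$ only through the atoms of that subset.
\end{enumerate}
Fix a chain that exhausts the primes, and write $\val_k$ for $\val_{\Sigma_k}$. Define
\[
T_0=2^G,\qquad T_{k+1}=\{\val_{k+1}(s) : s\text{ is a situation over }T_k\}.
\]
This is an ordinary recursion, which mentions no interpretation.

\begin{lemma}\label{lem:stable}
For all $k$, we have $T_k=\{\val_k(s): s\text{ is a situation over }T_k\}$ and $T_{k+1}|\Sigma_k=T_k$.
\end{lemma}

\begin{proof}
The first equation is clear for $k=0$, and for each $k$ it implies the second. Assume both for $k$. A situation over $T_{k+1}$ is then also a situation over $T_k$, so its value is in $T_{k+1}$.

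Conversely, let $s=(X,K,(B_i)_i,V)$ be a situation over $T_k$, and let $\xi$ be the prime added in $\Sigma_{k+1}$. By (V1), we may assume that $\xi\notin X$. Put
\[
K'=\{w\subseteq X\cup\{\xi\} : w\cap X\in K\text{ and }w\cap\Sigma_{k+1}\in T_{k+1}\}.
\]
Since $K|\Sigma_k=T_k=T_{k+1}|\Sigma_k$, we have $K'|X=K$ and $K'|\Sigma_{k+1}=T_{k+1}$. So $(X\cup\{\xi\},K',(B_i)_i,V)$ is a situation over $T_{k+1}$. By (V2), it has the same value as $s$.
\end{proof}

\paragraph{Existence.}
Let $\Omega^\circ$ be the set of sets $\omega$ of primes such that $\omega\cap\Sigma_k\in T_k$ for all $k$. By Lemma~\ref{lem:stable}, $\Omega^\circ|\Sigma_k=T_k$, and every member of $T_k$ is the value of a situation over $T_k$. This gives (G1). For (G2), take $k$ with $\Sigma\cup\{q\}\subseteq\Sigma_k$ and a situation over $T_k$ whose value extends $t$. Changing the value of $q$ in $V$ leaves the value on $\Sigma$ unchanged by (V3), and the new value is still in $T_k$. So $\Omega^\circ$ is rich by Lemma~\ref{lem:rich}.

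Let $S=((B_i)_i,V)$ be a state. Its bases are finite, so their primes lie in $\Sigma_k$ for all large $k$. For such $k$, the tuple $s_k(S)=(\Sigma_k,T_k,(B_i)_i,V)$ is a situation over $T_k$. By (V2) and Lemma~\ref{lem:stable}, the values $\val_k(s_k(S))\in T_k$ extend one another. Let $\omega_S\in\Omega^\circ$ be their union. This defines an interpretation.

We claim that its set $\Omega$ satisfies $\Omega|\Sigma_k=T_k$ for every $k$. The inclusion $\subseteq$ has just been shown. Let $t\in T_k$ be the value of a situation $(X,K,(B_i)_i,V)$ over $T_k$. By richness and (V1), we may assume that $X$ consists of primes and that $K=\Omega^\circ|X$. Then $S=((B_i)_i,V)$ is a state, and $\omega_S\cap\Sigma_k=t$ by (V2). This proves the claim.

Finally, consider $S$ and $O(\vec\psi)$, and take $k$ large. In the clause that evaluates $O(\vec\psi)$ in $s_k(S)$, we have $T_k|Y=\Omega|Y$ by the claim. Moreover, $\omega_S\cap Y$ is one of the valuations $w$ allowed by that clause. By narrowness, $S\models O(\vec\psi)$ iff $D(S,\vec\psi)\in O$. So the interpretation is a solution.

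\paragraph{Uniqueness.}
Consider any solution. Its set $\Omega$ is rich by Lemma~\ref{lem:twin}. For a state $S$ and any $k$, let $X$ consist of $\Sigma_k$ and the primes of the bases of $S$. Then $s=(X,\Omega|X,(B_i)_i,V)$ is a situation over $\Omega|\Sigma_k$. By narrowness and induction on the length of primes,
\begin{equation}\label{eq:uniq}
\omega_S\cap\Sigma_{k+1}=\val_{k+1}(s).
\end{equation}
By richness, (V1) and (V2), every situation over $\Omega|\Sigma_k$ has the same value as one of this form. Hence $\Omega|\Sigma_k=T_k$ implies $\Omega|\Sigma_{k+1}=T_{k+1}$. Since $\Omega|G=T_0$, we get $\Omega|\Sigma_k=T_k$ for all $k$. For large $k$, the situation $s$ is therefore $s_k(S)$, and (\ref{eq:uniq}) shows that the solution is the one constructed above.

For the last assertion, take a closed set that contains the primes of the given formula and of the given bases. Let the chains for the smaller and the larger language agree up to this set. The sets $T_k$ then agree up to that point, and so do the truth values. \qed

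\subsection{Proof of Theorem \ref{th:main}, second part}

Suppose that $O$ is not narrow. Then there are diagrams $D_j=(X,K,(B_i)_i,\vec\psi,w_j)$, for $j=0,1$, with $D_1\in O$ and $D_0\notin O$, such that $w_0$ and $w_1$ agree on the set $Y$ consisting of $G$ and the letters of $\vec\psi$. Suppose also that there is a solution.

Choose formulas $\theta_w$, for $w\in K$, that are Boolean combinations of atoms, are satisfiable, mutually exclusive and jointly exhaustive, and are such that $\theta_w$ entails the values that $w$ gives to $G$. This is possible because $K|G=2^G$: for each valuation of $G$, share out the valuations of some further atoms among its extensions in $K$. Let $r$ be an atom outside $G$ that occurs in no $\theta_w$.

We now replace each letter $u\in X$ by a prime $u^*$. All these primes can be made distinct by iterating $\T$. For $u\in G$, let $u^*=u$. For $u\in Y\setminus G$, let $u^*$ be a prime equivalent to $\bigvee_{w\ni u}\theta_w$. This already determines $\vec\psi^*$, so we may put
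\[
\lambda=O(\vec\psi^*),\qquad \delta=r\wedge(\theta_{w_0}\vee\theta_{w_1}),
\]
\[
\theta'_{w_0}=(\neg r\wedge\theta_{w_0})\vee(\delta\wedge\lambda),\qquad
\theta'_{w_1}=(\neg r\wedge\theta_{w_1})\vee(\delta\wedge\neg\lambda),
\]
and $\theta'_w=\theta_w$ for the other $w\in K$. Every state satisfies exactly one $\theta'_w$. Each $\theta'_w$ is satisfied by some state, as we can make $r$ false. For $u\in X\setminus Y$, let $u^*$ be a prime equivalent to $\bigvee_{w\ni u}\theta'_w$. The same equivalence holds for $u\in Y$, because $w_0$ and $w_1$ agree on $Y$. So a state satisfying $\theta'_w$ gives the valuation $w^*$ to $X^*$, and $\Omega|X^*=K^*$.

Let $S$ have the bases $(B_i^*)_i$ and a valuation that satisfies $\delta$. If $S\models\lambda$, then $S\models\theta'_{w_0}$. So $D(S,\vec\psi^*)$ is a renaming of $D_0$, and $S\not\models\lambda$. If $S\not\models\lambda$, then $D(S,\vec\psi^*)$ is a renaming of $D_1$, and $S\models\lambda$. This is a contradiction. \qed

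\subsection{Proof of Proposition \ref{prop:fail}}

In each case we give a base $B$ with the following property. If $Z$ is the nonempty set of states with $B_1=B$, then the states possible for agent $1$ at a member of $Z$ are exactly the members of $Z$ that satisfy $\Box_1\bot$. A member of $Z$ then satisfies $\Box_1\bot$ iff no member of $Z$ does, which is impossible.

For (a) and (c), take $B=\{\Box_1\bot\}$. In case (a), note that a state outside $Z$ has $B_1=\emptyset$ and so falsifies $\Box_1\bot$.

For (b), define $B$ by induction on length. It contains $\Box_1\bot$. It contains $\triangle_1\beta$ iff $\beta\in B$, and it contains $\neg\triangle_1\beta$ iff $\beta\notin B$. It contains nothing else. A state satisfies all of $B$ iff it has $B_1=B$ and satisfies $\Box_1\bot$. \qed

\subsection{Profiles}

In this subsection we work in the solution, and we write $T_\Sigma=\Omega|\Sigma$ for the set of realized \emph{types}. Let $\Sigma$ be closed. Let $N$ be a finite set of formulas whose primes are in $\Sigma$; its members are called \emph{named}. The \emph{residual colour} of a state $S'$, seen from $(B_i)_i$, is its colour seen from $(B_i\setminus N)_i$. The \emph{profile} of the bases is the set of pairs $(c,\omega_{S'}\cap\Sigma)$, where $S'\in\St$ and $c$ is the residual colour of $S'$. Such a pair, together with the sets $B_i\cap N$, determines the full colour of $S'$.

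A pair $(c,s)\in\Col\times T_\Sigma$ is \emph{admissible} if, for all $i$,
\[
\E_i,\A_i\in c\ \Rightarrow\ \good_i\in s,\qquad\qquad \E_i,\R_i\in c\ \Rightarrow\ \bad_i\in s .
\]

\begin{lemma}\label{lem:profile}
Fix $b_i\subseteq N$ for each $i$. The profiles of the bases with $B_i\cap N=b_i$ for all $i$ are exactly the sets $P$ of admissible pairs in which every $s\in T_\Sigma$ occurs.
\end{lemma}

\begin{proof}
A state that satisfies both $\alpha$ and $\alpha\to\good_i$ satisfies $\good_i$, and likewise for $\bad_i$. So profiles have the stated form.

Conversely, given $P$, treat the symbols $\E_i,\A_i,\R_i$ as new letters and apply richness to $K=\{c\cup s:(c,s)\in P\}$. We obtain primes $e_i,a_i,r_i$ outside $\Sigma$. Put
\[
B_i=b_i\cup\{e_i,\ a_i\to\good_i,\ r_i\to\bad_i\}.
\]
The three new formulas are not named. By admissibility, a state that satisfies $e_i$ satisfies the other two. So the residual colour of a state contains $\E_i$, $\A_i$ or $\R_i$ exactly when the state satisfies $e_i$, $a_i$ or $r_i$, respectively. Hence the profile is $P$.
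\end{proof}

Now let $\Sigma$ and $\Sigma'=\Sigma\cup\{\xi\}$ be closed sets of static primes, and let $t\subseteq\Sigma'$. A pair $(c,s)\in\Col\times T_\Sigma$ is \emph{compatible} with $t$ if:
\begin{enumerate}
\item[(C1)] it is admissible;
\item[(C2)] whenever $\triangle_i\beta\in t$: if $\E_i\in c$, then $s\models\beta$; if $\beta$ is $\alpha\to\good_i$ and $s\models\alpha$, then $\A_i\in c$; and if $\beta$ is $\alpha\to\bad_i$ and $s\models\alpha$, then $\R_i\in c$;
\item[(C3)] whenever $\Box_\rho\psi\in t$ and $c\in\rho$, we have $s\models\psi$.
\end{enumerate}

\begin{lemma}\label{lem:crit}
We have $t\in T_{\Sigma'}$ iff both of the following hold:
\begin{enumerate}
\item[(i)] every $s\in T_\Sigma$ occurs in a pair compatible with $t$;
\item[(ii)] for each $\Box_\rho\psi\in\Sigma'\setminus t$, some compatible pair $(c,s)$ has $c\in\rho$ and $s\not\models\psi$.
\end{enumerate}
\end{lemma}

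\begin{proof}
Suppose that $S$ has type $t$. For every $S'$, the full colour of $S'$ seen from $S$ and the type of $S'$ form a compatible pair. This gives (i) and (ii).

Conversely, let $N$ consist of the $\beta$ such that some $\triangle_i\beta$ is in $\Sigma'$, and let $b_i=\{\beta:\triangle_i\beta\in t\}$. By (i) and Lemma~\ref{lem:profile}, there are bases with these named parts whose profile is the set of all compatible pairs. By (C2), full and residual colours coincide. Take $V=t\cap\Atm$. The resulting state has type $t$, by (C3) and (ii).
\end{proof}

\subsection{Proof of Theorem \ref{th:ax}}

The argument is the same for both languages. Soundness follows directly from (\ref{eq:static}); A10 and A11 express admissibility. For completeness, we first derive three principles for each $\odot$.
\begin{itemize}
\item If $\vdash\neg\chi$, then $\vdash\odot\chi$, by R2 and R3.
\item If $\vdash\chi\to\varphi$, then $\vdash\odot\varphi\to\odot\chi$. Indeed, $\vdash\odot(\neg\varphi\wedge\chi)$ by the first principle, and A2 applies.
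\item $\vdash(\odot\varphi\wedge\odot\chi)\to\odot(\varphi\vee\chi)$. Indeed, $\vdash\odot\chi\to\odot(\neg\varphi\wedge(\varphi\vee\chi))$ by the second principle, and A2 applies.
\end{itemize}
Let $\rho$ be the term of one of the five modalities. For maximal consistent sets $u$ and $v$, write $u\to_\rho v$ if $\psi\in v$ whenever $\Box_\rho\psi\in u$. If a formula $\Box_\rho\psi$ of the language is not in $u$, then there is a $v$ with $u\to_\rho v$ and $\psi\notin v$. For $\Box_i$, this follows from A1 and R1 as usual. For $\odot\varphi\notin u$, the three principles show that $\{\varphi\}\cup\{\neg\chi:\odot\chi\in u\}$ is consistent.

We show by induction along any chain of primes of the language that $u\cap\Sigma\in T_\Sigma$ for every maximal consistent $u$. This implies that every consistent formula is satisfiable. The case $\Sigma=G$ is clear. For the step from $\Sigma$ to $\Sigma'$, we apply Lemma~\ref{lem:crit} to $t=u\cap\Sigma'$.

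Let $c_0$ be the colour that contains all $\A_j$ and $\R_j$ and no $\E_j$. It satisfies the term of none of the five modalities. So every pair $(c_0,s)$ is compatible with $t$, which gives (i).

For (ii), let $\Box_\rho\psi\in\Sigma'\setminus t$ be a modality of agent $i$. Take $v$ with $u\to_\rho v$ and $\psi\notin v$. Then $s=v\cap\Sigma\in T_\Sigma$ by the induction hypothesis. We choose a colour $c\in\rho$ that agrees with $c_0$ on the other agents.

If $\rho=\neg\A_i$, let $c=c_0\setminus\{\A_i\}$. Then (C1) is vacuous, (C2) follows from A4, and (C3) holds because $\rho$ is the only term of a modality that $c$ satisfies. The case $\rho=\neg\R_i$ is symmetric.

In the other three cases we have $u\to_{\E_i}v$, using A8 and A9 where needed. Put $\E_i$ in $c$. Leave $\A_i$ out of $c$ iff $u\to_{\E_i\wedge\neg\A_i}v$, and leave $\R_i$ out iff $u\to_{\E_i\wedge\neg\R_i}v$. Then $c\in\rho$. By A6 and A7, $u\to_{\rho'}v$ holds for every term $\rho'$ of a modality that $c$ satisfies. This gives (C3) and, together with A3--A5, also (C2). For (C1), suppose that $\A_i\in c$. Then there is some $\varphi\in v$ with $[\att]_i\varphi\in u$. By A10, $\Box_i(\varphi\to\good_i)\in u$, so $\good_i\in v$. The case of $\R_i$ uses A11 in the same way. \qed

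\subsection{Proof of Theorem \ref{th:dyn}}

A script can be evaluated in any rich pair $(\Pi,\Omega)$, given finite bases, arguments and truth values for the arguments. To do so, read Definition~\ref{def:script} with ``formula'' meaning a propositional formula over $\Pi$, and with the members of $\Omega$ in place of the states $S'$. This evaluation uses $\Omega$ only to decide which formulas are satisfiable, and so only through its finite projections.

Let $(\Pi,\Omega)$ and $(\Pi',\Omega')$ be rich. Call a bijection $f:X\to X'$ between finite subsets of $\Pi$ and $\Pi'$ a \emph{match} if $G\subseteq X$, $f$ fixes $G$ pointwise, and $f$ maps $\Omega|X$ onto $\Omega'|X'$. By richness, a match can be extended to include any given letter in its domain or in its range. Alternating these two steps along enumerations of $\Pi$ and $\Pi'$, we extend any match to a bijection $\Pi\to\Pi'$ that preserves all finite projections. This bijection induces a bijection between formulas that preserves Boolean structure, $G$ and satisfiability. By induction on scripts and programs, it preserves their evaluation. In particular, it maps the possible choices in $\pick{x}$ onto the possible choices in $\pick{x}$.

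Rich pairs exist, by Theorem~\ref{th:main} for $\Op=\emptyset$ and Lemma~\ref{lem:twin}. Every diagram can be renamed into any rich pair so that $K$ becomes $\Omega|X$. Any two such renamings differ by a match. We can therefore define an attitude $O_\sigma$ as follows. A diagram belongs to $O_\sigma$ iff $\sigma$ holds after one such renaming, or equivalently after every one, with the truth values of the arguments taken from $w$. This attitude is narrow, because $w$ is used for nothing else.

Consider an interpretation of $\Lg_{\mathsf{dyn}}$ whose set $\Omega$ is rich. The identity is a renaming of $D(S,\vec\psi)$ into this rich pair. So the interpretation obeys the scripts iff it is a solution for the attitudes $O_\sigma$. The unique solution is rich by Lemma~\ref{lem:twin}, and hence obeys the scripts. Conversely, an interpretation that obeys the scripts satisfies the hypothesis of Lemma~\ref{lem:twin}, since Definition~\ref{def:script} uses $S$ only through its bases and the truth values of the arguments. So it is rich, and it is the solution. \qed

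\subsection{Proof of Theorem \ref{th:mc}}

For the upper bounds, let $\Sigma$ be the least closed set that contains the primes of $\varphi$ and of the input bases. Fix a chain $\Sigma_0\subset\dots\subset\Sigma_\ell=\Sigma$. Its length is linear in the input.

\paragraph{Static formulas.}
Lemma~\ref{lem:crit} decides membership in $T_{\Sigma_{k+1}}$ by running through all pairs $(c,s)$ and testing $s\in T_{\Sigma_k}$ recursively. The recursion has depth $\ell$, and each level uses polynomial space. To evaluate a prime $\Box_\rho\psi$ at the input state, run through all $s\in T_\Sigma$. Compute the colour of $s$ from the input bases, and check that $s\models\psi$ whenever this colour is in $\rho$. So the problem is in PSPACE.

For hardness, consider formulas built from atoms outside $G$ with the Boolean connectives and $\Box_1$. The solution is a Kripke model for them. Conversely, the type of a world in any Kripke model is realized in the solution. This follows by induction from Lemma~\ref{lem:crit}, using the colour $\emptyset$ for (i), and the colour $\{\E_1\}$ with the type of a successor for (ii). So such a formula $\varphi$ is valid in the modal logic K iff $\Box_1\varphi$ holds at a state with empty bases. Validity in K is PSPACE-hard \citep{Ladner}.

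\paragraph{Additive scripts: upper bound.}
Consider an additive script whose arguments have their primes in $\Sigma_k$. Let $N$ be a set of named formulas over $\Sigma_k$ that contains $\top$ and all register-free arguments of $\triangle_i$, $+_i$ and $-_i$ in the script.

The \emph{kind} of a register is its content, if that content is named. It is the atom $g\in G$ if the content is an unnamed formula of the form $\alpha\to g$. Otherwise it is \emph{plain}. The \emph{core} of the register is $\alpha$ in the second case, and the whole content in the other two. The \emph{abstraction} of a configuration consists of:
\begin{itemize}
\item the sets $B_i\cap N$ and the kinds of the registers;
\item the set of triples $(c,s,e)$ given by the states $S'$, where $c$ is the residual colour of $S'$, $s$ is its type over $\Sigma_k$, and $e$ is the set of registers whose core is true at $S'$.
\end{itemize}
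An abstraction has exponential size. It determines the truth values of the scripts $\triangle_i\tau$ and $\Box_\rho\tau$. It also determines the set of abstractions of the successors under each atomic program, as follows.
\begin{itemize}
\item Adding or removing a named formula changes only $B_i\cap N$.
\item The program $+_i x$ with unnamed content acts on each triple separately. It deletes $\E_i$ from $c$ if the content is false. If the kind is $\good_i$ and the core is true, it adds $\A_i$. If the kind is $\bad_i$ and the core is true, it adds $\R_i$.
\item The program $\pick{x}$ erases the bit of $x$ from all triples and chooses a new kind. If the new content is named, its bit is determined by $s$. Otherwise, each remaining triple is extended by the bit $0$, by the bit $1$, or by both.
\end{itemize}
Every choice in the last item is realized from every configuration with the given abstraction. To see this, let $X$ contain $\Sigma_k$ and all primes of the bases and registers. Each member of $\Omega|X$ determines a triple, and we extend it by the bits chosen for that triple. Richness gives a prime $\alpha\notin X$ with exactly this pattern. Then $\alpha$, or $\alpha\to g$, is an unnamed content of the required kind.

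Abstraction is thus a bisimulation, and the script can be evaluated on the graph of abstractions. The vertices of this graph have exponential size, and its atomic edges can be checked in exponential space. Recursive evaluation, with Savitch's midpoint recursion for $\pi^*$, takes exponential space.

We now compute the sets $T_{\Sigma_k}$ one after another. Given $T_{\Sigma_k}$, choose one set $N$ of polynomial size that serves all primes of $\Sigma_{k+1}$. Run through all valuations of the atoms of $\Sigma_{k+1}$, all sets $b_i\subseteq N$, and all profiles described in Lemma~\ref{lem:profile}. Each choice determines the abstraction of the initial configuration. Evaluate the primes of $\Sigma_{k+1}$ by increasing length, using the earlier values for the placeholders. By Lemma~\ref{lem:profile}, the resulting types are exactly those of $T_{\Sigma_{k+1}}$.

Finally, evaluate the primes of $\Sigma$ at the input state in the same way, with its bases included in $N$. Its profile is then $\{(\{\E_1,\dots,\E_n\},s):s\in T_\Sigma\}$. The whole procedure uses exponential space.

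\paragraph{Additive scripts: lower bound.}
With a spare register $x'$, let $x:=\tau$ abbreviate
\[
\pick{x'};\ {?}\U(x'\leftrightarrow\tau);\ \pick{x};\ {?}\U(x\leftrightarrow x').
\]
This program is always executable, and it leaves in $x$ a formula equivalent to the old value of $\tau$. A register whose content is equivalent to $\top$ or $\bot$ stores one bit, which is tested by $\U x$.

Consider a deterministic Turing machine that uses $2^m$ cells, where $m$ is polynomial in the length of its input. The valuations of atoms $p_1,\dots,p_m$ serve as addresses, and all of them are realized by states. For each tape symbol $a$, a register $z_a$ holds a formula true at exactly the addresses that carry $a$. Bit registers store the control state and the head position $h_1,\dots,h_m$. Put $H=\bigwedge_j(p_j\leftrightarrow h_j)$.
\begin{itemize}
\item The scanned symbol is $a$ iff $\U(H\to z_a)$ holds.
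\item Writing $a$ is done by $z_a:=z_a\vee H$, together with $z_{a'}:=z_{a'}\wedge\neg H$ for each $a'\ne a$.
\item Moving the head is a binary increment or decrement, done by $m$ assignments.
\end{itemize}
The initial tape is described by terms of polynomial size. We obtain programs $\mathit{init}$ and $\mathit{step}$ and a test $\mathit{acc}$ of polynomial size. The machine accepts iff $\langle\mathit{init};\mathit{step}^*\rangle\mathit{acc}$ holds at a state with empty bases.

\paragraph{Undecidability.}
We simulate a two-counter machine, whose halting problem is undecidable \citep{Minsky}. Its control state is kept in bit registers. Fix an atom $q$. For $i=1,2$, counter $i$ has value $r$ when $B_i=\{\chi_1,\dots,\chi_r\}$ and, with $\chi_0=\top$:
\begin{itemize}
\item for each $j<r$, $\chi_{j+1}$ entails $\chi_j$, and $\chi_j\wedge\neg\chi_{j+1}\wedge q$ is satisfiable;
\item both $\chi_r\wedge q$ and $\chi_r\wedge\neg q$ are satisfiable.
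\end{itemize}
The states possible for $i$ are then exactly those that satisfy $\chi_r$. So $r=0$ iff $\Box_{\neg\E_i}\bot$ holds. The counter is incremented by
\[
\pick{x};\ {?}\big(\Box_{\neg\E_i}\neg x\wedge\Diamond_{\E_i}(\neg x\wedge q)\wedge\Diamond_{\E_i}(x\wedge q)\wedge\Diamond_{\E_i}(x\wedge\neg q)\big);\ +_i x .
\]
By richness this program is executable, and each of its executions gives a base of value $r+1$.

To decrement a counter with $r\ge1$, first execute $\pick{z};\ {?}(\Box_{\E_i}z\wedge\Box_{\neg\E_i}\neg z)$. This makes the content of $z$ equivalent to $\chi_r$. If the programs $-_i x$ are available, continue with
\[
\pick{x};\ -_i x;\ {?}\Diamond_{\E_i}\neg z .
\]
The test succeeds exactly when the formula removed is $\chi_r$. If revision is available instead, continue with
\[
*_i(q\wedge\neg z);\ *_i\neg q;\ -_i\neg q .
\]
The input of the first revision is inconsistent with $\chi_r$ and consistent with $\chi_{r-1}$, so this revision replaces $\chi_r$ by its input. Since $\chi_{r-1}\wedge\neg q$ is satisfiable, the second revision replaces that formula by $\neg q$. The last step removes $\neg q$, which differs from every $\chi_j$ because $\chi_j\wedge q$ is satisfiable. In both versions, the resulting base is $\{\chi_1,\dots,\chi_{r-1}\}$, which has value $r-1$.

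Combining these programs according to the instructions of the machine gives a formula $\langle\mathit{init};\mathit{step}^*\rangle\mathit{halt}$. It holds at a state with empty bases iff the machine halts when started with empty counters. \qed

\end{document}
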